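\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lcm}{lcm}

\title{When the Strongly Stable Marriage Polytope is\\ Box-Totally Dual Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a bipartite preference system with ties, a matching is strongly stable if no pair can deviate so that one member gains and the other does not lose. Barbato and Lancini proved that, without ties, the convex hull of these matchings is box-totally dual integral (box-TDI). We determine what remains of their theorem when ties are allowed. The edges used by strongly stable matchings split into matching covered subgraphs, the tie components. We call a tie component avoidable if some strongly stable matching uses none of its edges. We prove that the polytope is box-TDI if and only if no avoidable tie component has a conformal subgraph formed by three internally disjoint paths with the same ends, each of odd length at least three. This can be tested in polynomial time, and it holds whenever the ties on one side have size at most two.

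More generally, we find the least $k$ for which Kunysz's description of the polytope always has $1/k$-integral optimal duals under integer objectives and box constraints. It is $\lcm(1,\dots,\beta)$, where $\beta$ is the largest color imbalance of a bond in an avoidable tie component, or $1$ if there is none. With $n\ge3$ vertices on each side, the worst case is exactly $\lcm(1,\dots,n-2)$.
\end{abstract}

\section{Introduction}

In the stable marriage problem of Gale and Shapley~\cite{GS}, each vertex of a bipartite graph ranks its edges, and one looks for a matching that no pair of adjacent vertices wishes to leave. Irving~\cite{Irving} studied rankings with ties, and called a matching \emph{strongly stable} if no edge would make one of its ends better off and the other no worse off. Such matchings need not exist. When they do, they form a distributive lattice up to indifference, as shown by Manlove~\cite{Manlove}, and Kunysz, Paluch, and Ghosal~\cite{KPG} represented this lattice by rotations. Linear descriptions for strict preferences are due to Vande Vate~\cite{VV} and Rothblum~\cite{Rothblum}. Kunysz~\cite{Kunysz} extended them to strongly stable matchings, Hu and Garg~\cite{HG} treated super-stable matchings, and Kamiyama~\cite{Kamiyama} gave a common generalization.

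A linear system is \emph{totally dual integral} (TDI) if every integer objective with a finite optimum has an integer optimal dual solution, and \emph{box-TDI} if this is still true after arbitrary rational bounds are imposed on the variables. For strict preferences, Kir\'aly and Pap~\cite{KP} showed that Rothblum's system is TDI, and Barbato and Lancini~\cite{BL} recently showed that it is box-TDI. Their argument rests on the characterization of box-TDI polyhedra by Chervet, Grappe, and Robert~\cite{CGR}.

We ask whether the theorem of Barbato and Lancini survives ties. There is reason to expect that it does. At the opposite extreme, where every vertex of a connected bipartite graph is indifferent among all its edges, the strongly stable matchings are the perfect matchings, and their polytope is box-TDI by total unimodularity. Nevertheless, box-TDIness can fail between these two extremes, already with four vertices on each side.

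\paragraph{Contributions.}
We determine when it fails and by how much, for every finite bipartite preference system with ties. Take the edges that belong to some strongly stable matching, and link two of them when they are tied at a common end. We call the resulting classes \emph{tie components}. A tie component is \emph{avoidable} if some strongly stable matching contains none of its edges. Split an avoidable tie component into two connected parts, and count the excess of one color class over the other in one part. Let $\beta$ be the largest excess obtained in this way, with $\beta=1$ if no tie component is avoidable. We prove the following.
\begin{itemize}
\item Kunysz's system has a $1/k$-integral optimal dual solution for all integer objectives and all feasible rational bounds if and only if $\lcm(1,\dots,\beta)$ divides $k$ (Theorem~\ref{thm:denominator}).
\item The polytope is box-TDI if and only if no avoidable tie component contains a conformal \emph{long theta}, that is, three internally disjoint paths of odd length at least three with the same ends, such that the other vertices of the component can be perfectly matched within it. This can be decided in polynomial time (Theorem~\ref{thm:main}). We also characterize the bipartite graphs whose polytope is box-TDI for all preferences with ties (Corollary~\ref{cor:graphs}).
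\item If the ties on one side have size at most two, then the system is box-TDI, whatever the ties on the other side (Corollary~\ref{cor:two}). This contains the theorem of~\cite{BL}. With ties of size three, $\beta$ is unbounded. With $n\ge3$ vertices on each side and arbitrary ties, its maximum is $n-2$. Computing $\beta$ is NP-hard (Proposition~\ref{prp:worst}).
\end{itemize}

The proofs do not use rotations. We factor the degree and stability constraints through a network matrix, and read off the support-minimal directions of each face from spanning trees of the tie components. Passing from these directions to dual solutions is a $1/k$-integral version of the approach of~\cite{BL,CGR}, in the spirit of the circuit imbalance measures of Ekbatani, Natura, and V\'egh~\cite{ENV}. Our excluded subgraphs are reminiscent of those of Ding, Tan, and Zang~\cite{DTZ} for the matching polytope, although theirs are necessarily nonbipartite.

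\section{Preliminaries and notation}\label{sec:preliminaries}

\subsection*{Strongly stable matchings}
Throughout, $G=(U,V;E)$ is a finite simple bipartite graph and $\delta(v)$ is the set of edges at $v$. A \emph{preference system} $(G,\mathcal O)$ gives each vertex $v$ a total preorder $\le_v$ on $\delta(v)$, where $e<_vf$ means that $v$ strictly prefers $e$ to $f$. The indifference classes of $\le_v$, including the singletons, are the \emph{ties} of $v$. Ties of different vertices are regarded as different objects. We write $\mathcal T$ for the set of all ties and $T_v(e)$ for the tie of $v$ that contains $e$.

For an edge $e$ with ends $v$ and $v'$, in either order, let
\[
\varphi_v(e)=\{f\in\delta(v):f\le_v e\}\cup\{f\in\delta(v'):f<_{v'}e\}.
\]
A matching is \emph{strongly stable} if it meets all these sets. An edge is \emph{stable} if it lies in a strongly stable matching, and $E^*$ is the set of stable edges. The \emph{strongly stable marriage polytope} $P_{G\mathcal O}$ is the convex hull of the incidence vectors $\chi^M$ of the strongly stable matchings $M$.

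\begin{theorem}[Kunysz~\cite{Kunysz}]\label{thm:kunysz}
The polytope $P_{G\mathcal O}$ is described by
\begin{equation}\label{sys:K}
\left\{\begin{array}{ll}
x(\delta(v))\le 1 & (v\in U\cup V),\\
x(\varphi_v(e))\ge 1 & (v\in U\cup V,\ e\in\delta(v)),\\
x_e\ge 0 & (e\in E).
\end{array}\right.
\end{equation}
\end{theorem}

We call the first two families the \emph{degree} and \emph{stability} constraints. Without ties, the two stability constraints of an edge coincide, and~\eqref{sys:K} is Rothblum's system. The next lemma is the known self-duality property of this system~\cite{Kunysz,RRV}. We include a proof for convenience.

\begin{lemma}\label{lem:tight}
All strongly stable matchings cover the same vertices. Both stability constraints of a stable edge are tight on all of $P_{G\mathcal O}$.
\end{lemma}
\begin{proof}
Let $x,x'\in P_{G\mathcal O}$, and put $d_v=x(\delta(v))$ and $d'_v=x'(\delta(v))$. For $e=uv$, let $\sigma_e(x)=x(\varphi_u(e))+x(\varphi_v(e))\ge2$. At each end of $e$, an edge $f$ contributes $2x_f$, $x_f$, or $0$ to $\sigma_e(x)$, according to whether it is better than, tied with, or worse than $e$. Hence $\sum_e\bigl(x'_e\sigma_e(x)+x_e\sigma_e(x')\bigr)=2\sum_vd_vd'_v$. Since $\sum_vd_v=2x(E)$, and similarly for $x'$, we obtain
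\[
\sum_{e}\Bigl(x'_e(\sigma_e(x)-2)+x_e(\sigma_e(x')-2)\Bigr)+\sum_v\Bigl(d_v(1-d'_v)+d'_v(1-d_v)\Bigr)=0.
\]
All the products are nonnegative, so they all vanish. Thus $d_v=d_vd'_v=d'_v$, and $\sigma_e(x)=2$ whenever $x'_e>0$.
\end{proof}

\subsection*{Matching covered graphs}
We identify subgraphs with their edge sets. A connected graph with at least one edge is \emph{matching covered} if each of its edges lies in a perfect matching. Every such graph other than $K_2$ is $2$-connected. A bipartite graph with a perfect matching $M$ is matching covered if and only if orienting its edges from $U$ to $V$ and contracting $M$ gives a strongly connected digraph; see~\cite{LP} for both facts.

A subgraph of $H$ is \emph{conformal} if deleting its vertices from $H$ leaves a graph, possibly empty, with a perfect matching. A \emph{long theta} is the union of three internally disjoint paths with the same ends, each of odd length at least three. It is bipartite and matching covered.

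Let $H$ be bipartite and matching covered. A \emph{bond} of $H$ is a cut $\delta_H(X)$ such that $H[X]$ and $H-X$ are nonempty and connected. Its \emph{imbalance} is $\bigl||X\cap U|-|X\cap V|\bigr|$, which is the same for both sides of the cut. Let $\beta(H)$ be the largest imbalance of a bond. Taking $X$ to be a leaf of a spanning tree shows that $\beta(H)\ge1$.

\subsection*{Box-total dual integrality}
Let $k$ be a positive integer. A rational system $Ax\le r$ is \emph{box-$\frac1k$-TDI} if the dual of
\begin{equation}\label{eq:boxLP}
\max\{w^\top x: Ax\le r,\ \ell\le x\le u\}
\end{equation}
has an optimal solution with all entries in $\frac1k\mathbb Z$ whenever $w$ is integer, the bounds are rational or absent, and the maximum is finite. The case $k=1$ is box-TDIness. A polyhedron is \emph{box-TDI} if some box-TDI system describes it. We will use the following result.

\begin{proposition}[Cook~\cite{Cook}]\label{prp:cook}
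A TDI system is box-TDI if and only if the polyhedron it describes is box-TDI.
\end{proposition}

For a nonempty face $F$, we write $\lin(F)$ for the span of the differences of its points. A \emph{circuit} of a rational subspace is a nonzero vector of the subspace that has inclusionwise minimal support and coprime integer entries. It is determined up to sign by its support, and the circuits span the subspace.

We use three standard facts on totally unimodular (TU) matrices~\cite[Chapter~19]{Schrijver}. A matrix whose rows are, up to sign, arc incidence vectors of directed paths in a directed tree is TU. A system with a TU matrix is TDI. The circuits of the kernel of a TU matrix have entries in $\{0,\pm1\}$.

For $k=1$, the next lemma follows from~\cite{CGR,Cook}. A primal counterpart for general $k$ is~\cite[Theorem~3.8]{ENV}.

\begin{lemma}\label{lem:criterion}
Let $Ax\le r$ be a TDI system describing a nonempty polytope $P$.
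\begin{enumerate}[label=\textup{(\alph*)}]
\item If, for every nonempty face $F$, all nonzero entries of all circuits of $\lin(F)$ divide $k$, then the system is box-$\frac1k$-TDI.
\item If the system is box-$\frac1k$-TDI, then all nonzero entries of all circuits of $\lin(P)$ divide $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given a dual solution of~\eqref{eq:boxLP}, write $y$ for the multipliers of $Ax\le r$, and $q$ for the multipliers of the upper bounds minus those of the lower bounds. Thus $A^\top y=w-q$.

(a) Let $x^*$ be optimal for~\eqref{eq:boxLP}, and let $q^0$ come from an optimal dual solution. Let $R$ be the set of vectors $q$ such that each $q_i$ is zero or has the sign of $q^0_i$, and $x^*$ maximizes $(w-q)^\top x$ over $P$. By complementary slackness $q^0\in R$. Moreover, the positive and negative parts of any $q\in R$, together with any optimal dual solution of $\max\{(w-q)^\top x:Ax\le r\}$, form an optimal dual solution of~\eqref{eq:boxLP}.

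The set $R$ is a polyhedron contained in an orthant, so it has a vertex $q$. Let $J=\supp(q)$, and let $F\ni x^*$ be the face of $P$ on which $(w-q)^\top x$ is maximum. If a nonzero vector $g$ supported in $J$ were orthogonal to $\lin(F)$, then $q\pm\varepsilon g$ would lie in $R$ for small $\varepsilon>0$, which is impossible. So the coordinates in $J$ are linearly independent functionals on $\lin(F)$. Extend them to a set $B$ of coordinates that form a basis of the dual space of $\lin(F)$.

For $j\in J$, the vectors of $\lin(F)$ that vanish on $B\setminus\{j\}$ form a line, which is spanned by a circuit $h$ with $h_j\ne0$. From $(w-q)^\top h=0$ we get $q_jh_j=w^\top h\in\mathbb Z$. Hence $kq$ is integer. Applying TDIness to the objective $k(w-q)$ and dividing by $k$ gives a $1/k$-integral $y$.

(b) Let $h$ be a circuit of $\lin(P)$ with $h_j\neq0$. Choose an integer $w$ with $w^\top h=1$ and a rational point $x^*$ in the relative interior of $P$. Impose $x_i=x^*_i$ for $i=j$ and for all $i\notin\supp(h)$, and no other bound. By the minimality of $\supp(h)$, the only feasible point is $x^*$. In an optimal dual solution, $y$ uses only rows tight at $x^*$, and these rows are orthogonal to $h$. Therefore $1=w^\top h=q^\top h=q_jh_j$. If $kq_j$ is an integer, then $h_j$ divides $k$.
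\end{proof}

\section{Box-TDIness of the strongly stable marriage polytope}\label{sec:main}

We begin by decomposing the stable edges into tie components. We then compute the denominators of the dual solutions, characterize the case in which they equal one, and finally study how large they can be.

If there is no strongly stable matching, then~\eqref{sys:K} is vacuously box-TDI, there are no tie components, and Theorems~\ref{thm:denominator} and~\ref{thm:main} hold trivially. In the first two subsections we therefore assume that $P=P_{G\mathcal O}$ is nonempty.

\subsection{Tie components}

Let $D$ be the $\mathcal T\times E$ incidence matrix, so that $(Dx)_T=x(T)$. Each set $\delta(v)$ and $\varphi_v(e)$ is by definition a disjoint union of ties. Hence~\eqref{sys:K} has the form
\[
NDx\le r,\qquad x\ge0,
\]
where $N$ has one row for each degree or stability constraint and one column for each tie.

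\begin{lemma}\label{lem:network}
The matrix $N$ is totally unimodular.
\end{lemma}
\begin{proof}
Build a tree by attaching to a root one path for each vertex $v$. Label the edges of this path with the ties of $v$, from the best, next to the root, to the worst. Direct the path towards the root if $v\in U$, and away from it if $v\in V$. Up to sign, each row of $N$ is the incidence vector of a directed path in this tree.
\end{proof}

For a nonempty face $F$ of $P$, let $E_F\subseteq E^*$ be the set of edges whose coordinate is not identically zero on $F$, and let $N_F$ consist of the rows of $N$ whose constraint is tight on all of $F$. Then $E_P=E^*$ and
\begin{equation}\label{eq:lin}
\lin(F)=\{h\in\mathbb R^E:\supp(h)\subseteq E_F,\ N_FDh=0\}.
\end{equation}

The \emph{tie components} are the classes of the equivalence relation on $E^*$ generated by belonging to a common tie. A tie component is \emph{avoidable} if some strongly stable matching is disjoint from it. For a tie component $K$, let $\mathcal T_K$ be the set of ties that meet $K$. These sets are pairwise disjoint.

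The two stability rows of an edge $e=uv$ differ only in that one counts $T_u(e)$ where the other counts $T_v(e)$. This gives the following property.
\begin{equation}\label{eq:constant}
\begin{minipage}{0.85\textwidth}
If the two stability rows of each stable edge take equal values at $z\in\mathbb R^{\mathcal T}$, then $z$ is constant on each set $\mathcal T_K$.
\end{minipage}
\end{equation}
By Lemma~\ref{lem:tight}, this applies to $z=Dx$ for all $x\in P$ and all $x\in\lin(P)$. For such $x$, we denote by $t_K(x)$ the common value of $x(T)$ over $T\in\mathcal T_K$. The next lemma is closely related to Manlove's description of the symmetric difference of two strongly stable matchings~\cite{Manlove}.

\begin{lemma}\label{lem:components}
Let $K$ be a tie component. Each vertex $v$ of $K$ has exactly one tie $T$ in $\mathcal T_K$, and $T\cap E^*=\delta_K(v)$. Every strongly stable matching is disjoint from $K$ or contains a perfect matching of $K$. In particular, $K$ is matching covered, and it is avoidable if and only if $t_K$ is not constant on $P$.
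\end{lemma}
\begin{proof}
Let $M$ be any strongly stable matching that meets $K$; there is one through each edge of $K$. Then $t_K(\chi^M)=1$, so $M$ contains an edge of every tie in $\mathcal T_K$. These edges are stable, so they lie in $K$. As $M$ is a matching, no vertex has two ties in $\mathcal T_K$, and $M\cap K$ is a perfect matching of $K$. The remaining statements follow, since $K$ is connected by definition.
\end{proof}

To apply Lemma~\ref{lem:criterion}, we need total dual integrality without bounds. For strict preferences this is the theorem of Kir\'aly and Pap~\cite{KP}.

\begin{lemma}\label{lem:TDI}
System~\eqref{sys:K} is TDI.
\end{lemma}
\begin{proof}
Call an affine function on $\mathbb R^E$ \emph{derivable} if it is a nonnegative integer combination of the slacks $1-x(\delta(v))$, $x(\varphi_v(e))-1$, and $x_e$. Given an integer $w$, we must find a derivable function $\mu-w^\top x$ that vanishes at some point of $P$.

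If a slack $s$ vanishes on $P$, then $-s$ is derivable. Indeed, by linear programming duality $-ms$ is derivable for some positive integer $m$, and $-s=-ms+(m-1)s$. This applies to $x_e$ for $e\notin E^*$, and to the stability slacks of the stable edges.

By Lemma~\ref{lem:components}, the ties in $\mathcal T_K$ correspond to the vertices of $K$. Egerv\'ary's theorem on maximum weight perfect matchings thus gives integers $y_T$, for $T\in\mathcal T_K$, such that $y_{T_u(e)}+y_{T_v(e)}\ge w_e$ for all $e=uv\in K$, with equality on a perfect matching $M_K$ of $K$. Do this for every $K$, and set $y_T=0$ on the remaining ties. The linear function $y^\top Dx-w^\top x$ has integer coefficients, which are nonnegative on $E^*$. It is therefore derivable.

Now consider the system $Nz\le r$, $z\ge0$. Add the reverse inequality of each stability constraint of a stable edge, and add $z_T\le0$ for each tie $T$ without stable edges. The resulting system has a TU matrix and describes a polytope $Q$ that contains $DP$. Each of its slacks becomes derivable under the substitution $z=Dx$. Let $z^*$ maximize $y^\top z$ over $Q$, with value $\mu$. Since this system is TDI, $\mu-y^\top Dx$ is derivable, and hence so is $\mu-w^\top x$.

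By~\eqref{eq:constant}, $z^*$ takes a single value $z^*_K\ge0$ on each $\mathcal T_K$. The vector $x^*=\sum_Kz^*_K\chi^{M_K}$ satisfies $Dx^*=z^*$, so it belongs to $P$. Finally, $w^\top x^*=y^\top Dx^*=\mu$.
\end{proof}

\subsection{The exact denominator}

Let $\beta=\beta(G,\mathcal O)$ be the maximum of $\beta(K)$ over the avoidable tie components $K$, with $\beta=1$ if there is none. We first record two properties of bonds.

\begin{lemma}\label{lem:bonds}
Let $H$ be bipartite and matching covered.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For each spanning tree $S$ of $H$ there is an integer vector $g^S$ such that, for every real $t$, the only vector $g$ supported in $S$ with $g(\delta_H(v))=t$ at all vertices $v$ of $H$ is $tg^S$. Some entry of $g^S$ equals $1$. For $e\in S$, the number $|g^S_e|$ is the imbalance of the bond between the two components of $S-e$.
\item Each of $1,\dots,\beta(H)$ is the imbalance of a bond of $H$.
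\end{enumerate}
\end{lemma}
\begin{proof}
(a) The columns of the vertex--edge incidence matrix of $S$ form a basis of the hyperplane of vectors with equal sums on the two color classes. This hyperplane contains the all-one vector, because $H$ has a perfect matching. This gives the existence and uniqueness of $g^S$. Let $X$ be the vertex set of a component of $S-e$. Adding the equations at $X\cap U$ and subtracting those at $X\cap V$ gives $\pm g^S_e=|X\cap U|-|X\cap V|$. An edge at a leaf of $S$ has value $1$.

(b) We may assume that $H\ne K_2$, so $H$ is $2$-connected. Let $\delta_H(X)$ be a bond with $|X|\ge2$. Some $a\in X$ that is not a cut vertex of $H[X]$ has a neighbor outside $X$. This is clear if $H[X]$ has no cut vertex. Otherwise, each end block of $H[X]$ contains such a vertex, since its cut vertex does not disconnect $H$. Then $\delta_H(X\setminus\{a\})$ is a bond, and its imbalance differs from that of $\delta_H(X)$ by one. Start from a bond of imbalance $\beta(H)$ and repeat until $|X|=1$.
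\end{proof}

\begin{lemma}\label{lem:upper}
For every nonempty face $F$ of $P$, the entries of every circuit of $\lin(F)$ have absolute value at most $\beta$.
\end{lemma}
\begin{proof}
Let $h$ be such a circuit. Suppose first that $\supp(h)$ contains a cycle of a tie component, and let $g$ be alternately $1$ and $-1$ along this cycle. Consecutive edges of the cycle are tied by Lemma~\ref{lem:components}, so $Dg=0$. By~\eqref{eq:lin} we have $g\in\lin(F)$, and hence $h=\pm g$.

Otherwise, for every tie component $K$, the set $\supp(h)\cap K$ is contained in a spanning tree $S_K$ of $K$. By Lemmas~\ref{lem:components} and~\ref{lem:bonds}(a),
\[
h=\sum_K t_K(h)\,g^{S_K}.
\]
In particular, $Dh$ is a nonzero vector in the kernel of $N_F$. By Lemma~\ref{lem:network}, this kernel contains a nonzero $\{0,\pm1\}$-vector $z$ with $\supp(z)\subseteq\supp(Dh)$. By Lemma~\ref{lem:tight} and~\eqref{eq:constant}, $z$ takes a single value $z_K$ on each $\mathcal T_K$. It vanishes on all other ties, because $Dh$ does.

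Put $h'=\sum_Kz_K\,g^{S_K}$. Then $Dh'=z$. Since $z_K\neq0$ implies $t_K(h)\ne0$, we also have $\supp(h')\subseteq\supp(h)$. So $h'\in\lin(F)$ by~\eqref{eq:lin}. As $h'$ is integer and has an entry $\pm1$, it follows that $h=\pm h'$. Finally, $t_K(h)\ne0$ is possible only when $K$ is avoidable, and then the entries of $g^{S_K}$ have absolute value at most $\beta$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $2\le j\le\beta$, then some circuit of $\lin(P)$ has a nonzero entry divisible by $j$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:bonds}(b), some avoidable tie component $K$ has a bond of imbalance $j$. Let $S$ consist of spanning trees of its two sides and one edge $e$ of the bond. Then $|g^S_e|=j$.

The linear function $t_K$ does not vanish on $\lin(P)$, and the circuits span this space. So some multiple $h^0$ of a circuit satisfies $t_K(h^0)=1$. Let $h$ agree with $g^S$ on $K$ and with $h^0$ elsewhere. Then $Dh=Dh^0$ and $\supp(h)\subseteq E^*$, so $h\in\lin(P)$.

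We claim that $h$ has minimal support. Let $h'\in\lin(P)$ with $\supp(h')\subseteq\supp(h)$, and let $t=t_K(h')$. By Lemma~\ref{lem:bonds}(a), $h'-th$ vanishes on $K$. Its support thus lies in $\supp(h^0)\setminus K$, which is a proper subset of $\supp(h^0)$. Hence $h'=th$, as claimed.

So $mh$ is a circuit for some $m\ne0$. Since $h$ has an entry $1$, the number $m$ is an integer. The entry of $mh$ at $e$ is $\pm mj$.
\end{proof}

\begin{theorem}\label{thm:denominator}
For every bipartite preference system with ties, system~\eqref{sys:K} is box-$\frac1k$-TDI if and only if $\lcm(1,\dots,\beta)$ divides $k$.
\end{theorem}
\begin{proof}
The system is TDI by Lemma~\ref{lem:TDI}. Sufficiency follows from Lemmas~\ref{lem:criterion}(a) and~\ref{lem:upper}, and necessity from Lemmas~\ref{lem:criterion}(b) and~\ref{lem:lower}.
\end{proof}

\subsection{The box-TDI case}

We now describe the graphs with $\beta(H)=1$. Two chords of a Hamilton cycle $C$ \emph{cross} if they have four distinct ends, which alternate along $C$. Two crossing chords form a \emph{twist} if they make a $4$-cycle with two edges of $C$. When the vertices are numbered cyclically along $C$, this means that the chords are $\{i,j\}$ and $\{i+1,j+1\}$ for some $i,j$. \emph{Flipping} the twist means replacing these two edges of $C$ by the two chords, which gives another Hamilton cycle. A Hamilton cycle is \emph{good} if every two of its crossing chords form a twist.

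\begin{lemma}\label{lem:flip}
In a bipartite graph, flipping a twist of a good Hamilton cycle gives a good Hamilton cycle.
\end{lemma}
\begin{proof}
Both arcs between the ends of a chord have odd length at least three. Hence every Hamilton cycle of length at most six is good. Let $C$ be good and of length at least eight.

No chord of $C$ crosses two others. Indeed, if $\{i,j\}$ did, these would be $\{i-1,j-1\}$ and $\{i+1,j+1\}$. The vertices $i-1,i+1,j-1,j+1$ are distinct and occur in this cyclic order, so these two chords cross as well. They form a twist only if $j-1$ follows $i+1$ and $i-1$ follows $j+1$ on $C$, that is, only if $C$ has length six.

Let $ac$ and $bd$ be a twist, with $a,b,c,d$ in cyclic order and $bc,da\in C$. Removing $bc$ and $da$ from $C$ leaves a path $A$ from $a$ to $b$ and a path $B$ from $c$ to $d$. An edge between $A$ and $B$ crosses $ac$ unless it shares an end with it, and likewise for $bd$. A third chord between $A$ and $B$ can cross neither, so it would equal $bc$ or $da$, which are not chords. Thus every other chord has both ends in $A$ or both ends in $B$.

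The flipped cycle still contains $A$ and $B$. A chord inside one of these paths can cross only chords inside the same path, and these crossings and twists are unchanged. The two new chords, $bc$ and $da$, form a twist.
\end{proof}

\begin{theorem}\label{thm:graphs}
For a bipartite matching covered graph $H\ne K_2$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\beta(H)=1$.
\item $H$ has no conformal long theta.
\item $H$ has a good Hamilton cycle.
\end{enumerate}
Moreover, one can find a conformal long theta or a good Hamilton cycle in polynomial time.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Let $\Theta$ be a conformal long theta. Let $X$ consist of one of its two vertices of degree three and the three neighbors of that vertex in $\Theta$. Let $Y$ consist of the other vertices of $\Theta$. Both sets induce connected subgraphs, and $X$ has two more vertices of one color than of the other. Take a perfect matching of $H-(X\cup Y)$. As $H$ is connected, its edges can be absorbed one at a time, each time adding both ends to a set, $X$ or $Y$, in which one of them has a neighbor. This produces a bond of imbalance two.

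(ii)$\Rightarrow$(iii). The symmetric difference of two distinct perfect matchings contains a conformal cycle. Let $C$ be any conformal cycle that is not Hamiltonian. Let $M$ be a perfect matching of $H$ that contains a perfect matching of $C$. Choose an edge $e$ with exactly one end $a$ on $C$, and a perfect matching $M'$ containing $e$. Follow the cycle of $M\triangle M'$ from $a$ along $e$ until it first returns to $C$, at a vertex $b$.

No edge of $M$ has exactly one end on $C$, so this walk $R$ begins and ends with distinct edges of $M'$. Hence $b\ne a$, the path $R$ has odd length at least three, and $M$ matches its inner vertices among themselves. Thus $C\cup R$ is conformal, and both arcs of $C$ between $a$ and $b$ are odd. If neither arc is a single edge, then $C\cup R$ is a long theta, contrary to (ii). So $ab\in C$, and replacing $ab$ by $R$ gives a longer conformal cycle. By repeating this step we reach a Hamilton cycle $C$.

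Let $ac$ and $bd$ be crossing chords, with $a,b,c,d$ in cyclic order. After reversing $C$ and exchanging $b$ and $d$ if necessary, $a$ and $b$ have the same color. The arcs $C[a,b]$ and $C[c,d]$ then have positive even length, while $C[b,c]$ and $C[d,a]$ have odd length. If $C[d,a]$ is not a single edge, then the three paths
\[
C[d,a],\qquad C[a,b]+bd,\qquad ac+C[c,d]
\]
form a long theta with ends $a$ and $d$. It is conformal, because it misses only the inner vertices of the odd path $C[b,c]$. So $C[d,a]$ is a single edge, and by symmetry so is $C[b,c]$. Hence $C$ is good.

(iii)$\Rightarrow$(i). Given a bond $\delta_H(X)$, choose a good Hamilton cycle $C$ with as few edges in the bond as possible. Suppose that it has more than two. Then $X$ is divided into at least two maximal arcs of $C$. Since $H[X]$ is connected, some chord $pq$ joins two of these arcs. Both components of $C-\{p,q\}$ contain vertices outside $X$. Since $H-X$ is connected, one of its edges joins these two components, and this edge is a chord crossing $pq$.

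The two chords form a twist. Neither is in the bond, whereas both edges of $C$ in their $4$-cycle are. By Lemma~\ref{lem:flip}, flipping the twist contradicts the choice of $C$. Therefore $X$ is the vertex set of a subpath of $C$, and the imbalance is at most one.

Finally, the proof of (ii)$\Rightarrow$(iii) is an algorithm that stops with a conformal long theta or a good Hamilton cycle. It computes a linear number of perfect matchings and then inspects all pairs of chords.
\end{proof}

For example, $K_{3,3}$ and all $2$-connected outerplanar bipartite graphs satisfy (iii). We can now state the characterization.

\begin{theorem}\label{thm:main}
For a bipartite preference system $(G,\mathcal O)$ with ties, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The polytope $P_{G\mathcal O}$ is box-TDI.
\item System~\eqref{sys:K} is box-TDI.
\item No avoidable tie component has a conformal long theta.
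\item Every avoidable tie component is a single edge or has a good Hamilton cycle.
\end{enumerate}
These conditions can be tested in polynomial time.
\end{theorem}
\begin{proof}
Conditions (i) and (ii) are equivalent by Lemma~\ref{lem:TDI} and Proposition~\ref{prp:cook}. By Theorem~\ref{thm:denominator}, (ii) says that $\beta=1$. This is equivalent to (iii) and to (iv) by Theorem~\ref{thm:graphs}.

For the algorithm, test whether~\eqref{sys:K} is feasible. If it is, maximize each $x_e$ over it to find $E^*$ and the tie components, and minimize each $t_K$ to find the avoidable ones. Then apply Theorem~\ref{thm:graphs} to each avoidable component with more than one edge.
\end{proof}

\begin{corollary}\label{cor:two}
If every tie of every vertex of $U$ has size at most two, then~\eqref{sys:K} is box-TDI.
\end{corollary}
\begin{proof}
A long theta has a vertex of degree three in each color class. If it lies in a tie component, then the three edges at such a vertex are tied, by Lemma~\ref{lem:components}.
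\end{proof}

\subsection{The worst case}

We now let the preferences vary. A subgraph $H$ of $G$ is \emph{replaceable} if $G$ has two matchings $M$ and $M'$ that cover the same vertices, such that $M$ contains a perfect matching of $H$ and $M'$ contains no edge of $H$.

\begin{lemma}\label{lem:realize}
Every replaceable matching covered subgraph $H$ of $G$ is an avoidable tie component for some preferences on $G$.
\end{lemma}
\begin{proof}
By adding the same edges to $M$ and $M'$, we may assume that every edge of $G$ has a covered end. Let $E_1=M\cup H$, $E_2=M'\setminus M$, and $E_3=E\setminus(E_1\cup E_2)$. These sets partition $E$. Each vertex is indifferent among its edges in the same set. From best to worst, the vertices of $U$ rank $E_2,E_1,E_3$, and the vertices of $V$ rank $E_1,E_2,E_3$.

Let $M^*$ be obtained from $M$ by replacing $M\cap H$ with any perfect matching of $H$. We check that $M^*$ and $M'$ are strongly stable. In both matchings, a covered end of an edge of $E_3$ strictly prefers its partner. In $M^*$, so does the end in $V$ of an edge of $E_2$, while both ends of an edge of $E_1\setminus M^*$ are indifferent between that edge and their own. In $M'$, the end in $U$ of an edge of $E_1\setminus M'$ is matched by an edge of $E_2$, which it strictly prefers.

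So all edges of $H$ are stable. For each vertex $v$ of $H$, the set $\delta_H(v)$ is a tie. Hence $H$ is a tie component, and $M'$ avoids it.
\end{proof}

\begin{corollary}\label{cor:graphs}
For a bipartite graph $G$, the polytope $P_{G\mathcal O}$ is box-TDI for all preferences $\mathcal O$ with ties if and only if $G$ has no replaceable long theta.
\end{corollary}
\begin{proof}
A replaceable long theta yields a polytope that is not box-TDI, by Lemma~\ref{lem:realize} and Theorem~\ref{thm:main}. Conversely, let $\Theta$ be a conformal long theta in an avoidable tie component $K$. Take strongly stable matchings $M$ meeting $K$ and $M'$ avoiding $K$. They cover the same vertices by Lemma~\ref{lem:tight}. Replacing $M\cap K$ by a perfect matching of $K$ that contains one of $\Theta$ shows that $\Theta$ is replaceable.
\end{proof}

\begin{proposition}\label{prp:worst}
The parameter $\beta$ has the following properties.
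\begin{enumerate}[label=\textup{(\alph*)}]
\item Its maximum over the preference systems with $|U|=|V|=n\ge3$ is $n-2$.
\item It is unbounded over the preference systems whose ties have size at most three.
\item With ties of arbitrary size, it is NP-hard to compute.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) If a bond has imbalance at least two, then both of its sides are connected and have at least two vertices, so both contain vertices of both colors. Its imbalance is then at most $(n-1)-1$.

For equality, let $U=\{u_0,\dots,u_{n-1}\}$ and $V=\{v_0,\dots,v_{n-1}\}$. Let $H$ be the union of the paths $u_0v_iu_iv_0$ for $1\le i\le n-1$, which is matching covered. Let $G$ consist of $H$ and the perfect matching
\[
M'=\{u_0v_0,\ u_1v_2,\ \dots,\ u_{n-2}v_{n-1},\ u_{n-1}v_1\}.
\]
Then $H$ is replaceable, and $X=\{u_0,v_1,\dots,v_{n-1}\}$ defines a bond of $H$ of imbalance $n-2$. Apply Lemma~\ref{lem:realize}.

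For (b) and (c), let $H$ be any bipartite matching covered graph. Fix a perfect matching of $H$, and join the ends of each of its edges by a new path of length three. The first and last edges of these paths form a matching $M'$ which shows that $H$ is replaceable in the resulting graph. In the preferences of Lemma~\ref{lem:realize}, all ties other than the sets $\delta_H(v)$ are singletons, so $\beta=\beta(H)$. It therefore suffices to construct suitable graphs $H$.

(b) Take a tree $R$ with $m\ge1$ vertices in $U$, all of degree three, and $2m+1$ vertices in $V$, all of degree at most two. Let $H$ consist of $R$, a copy of $R$ with the colors exchanged, and an edge from each vertex of $R$ in $V$ to its copy. Then $H$ has maximum degree three, and the bond between the two trees has imbalance $m+1$.

To see that $H$ is matching covered, root $R$ at a vertex of $V$ and match each of its vertices in $U$ to one of its two children. Do the same in the copy, and match the remaining vertices to their copies. Every edge of $H$ occurs in a perfect matching of this kind.

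(c) It is NP-hard to compute the minimum size $\gamma$ of a dominating set of a connected graph~\cite{GJ}. Let $\Gamma$ be the disjoint union of two copies of such a graph, with vertices $1,\dots,m$, where $1$ and $m$ lie in different copies. Define $H$ on
\[
U=\{u_1,\dots,u_m,u',u''\},\qquad V=\{v_1,\dots,v_m,v',v''\},
\]
and put $n=m+2$. Join $u_i$ to $v_j$ whenever $i=j$ or $ij$ is an edge of $\Gamma$. Join $v'$ and $v''$ to all of $U$, and add the edges $u'v_1$ and $u''v_m$. Orienting the edges from $U$ to $V$ and contracting the edges $u_iv_i$, $u'v'$, and $u''v''$ gives a strongly connected digraph. So $H$ is matching covered.

If $S$ is a minimum dominating set of $\Gamma$, then $\{u_i:i\in S\}\cup(V\setminus\{v''\})$ defines a bond of imbalance $n-1-2\gamma$. Conversely, let $\delta_H(X)$ be a bond with $j=|X\cap V|-|X\cap U|\ge2$. Every vertex of $X\cap V$ has a neighbor in $X$. Take all $i$ with $u_i\in X$ or $v_i\notin X$, together with $1$ if $u'\in X$ and $m$ if $u''\in X$. This set dominates $\Gamma$ and has at most $|X\cap U|+|V\setminus X|=n-j$ elements, so $j\le n-2\gamma$. As $n-2\gamma\ge2$, we conclude that $n-1-2\gamma\le\beta(H)\le n-2\gamma$. Thus $\gamma=\lfloor(n-\beta(H))/2\rfloor$.
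\end{proof}

By Theorem~\ref{thm:denominator} and the prime number theorem, the largest denominator needed with $n\ge3$ vertices on each side is $\lcm(1,\dots,n-2)=e^{(1+o(1))n}$.

The first failure, at $n=4$, can be checked by hand. In the instance of (a), the strongly stable matchings are $M'$ and the three perfect matchings of $H$. Each of the latter contains one of the edges $u_0v_i$ and two of the edges $u_iv_i$, for $1\le i\le3$. Under the bounds $x_{u_iv_i}\le\frac13$, the maximum of $x_{u_0v_1}+x_{u_0v_2}+x_{u_0v_3}$ is therefore $\frac12$. An integer dual solution would have its value in $\frac13\mathbb Z$.

\section{Concluding remarks}
We characterized the bipartite preference systems with ties whose strongly stable marriage polytope is box-TDI, and found the exact denominator in all other cases. In general, the criterion of~\cite{CGR} has to be checked on every face. Here Lemmas~\ref{lem:upper} and~\ref{lem:lower} show that the affine hull alone decides: a nonempty $P_{G\mathcal O}$ is box-TDI if and only if all circuits of $\lin(P_{G\mathcal O})$ have entries in $\{0,\pm1\}$.

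Two questions remain. The first is to describe the bipartite matching covered graphs with $\beta(H)\le2$, which govern the half-integral case. The second is whether a formula like that of Theorem~\ref{thm:denominator} holds when vertices have capacities, as in the hospitals/residents problem with ties.

\end{document}
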